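\documentclass{article}
\usepackage{amsmath,amssymb}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Mp}{M_+^1(\RR^n)}
\newcommand{\PSD}{\mathbf{P}_n}
\newcommand{\BlackBox}{\rule{1.5ex}{1.5ex}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Spectral Kernels for Measures Written as Explicit Dot-Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Cuturi, according to which an
alternating series in the traces of the powers of a variance matrix
defines a positive definite kernel between probability measures. The
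variance is not an affine function of the measure, and earlier proofs
deal with this through negative definiteness and Schoenberg's theorem.
We use instead the second moment about a free center, which is affine,
and integrate over that center. One Gaussian integral then displays
the kernel as a dot-product, and one logarithmic derivative identifies
it with the series. The same idea covers all kernels obtained as
Laplace transforms on the cone of positive semidefinite matrices. We
also derive the Gram matrix formulation for clouds of points in an
arbitrary space, along with a bound on the truncation error of the
series.
\end{abstract}

\section{Introduction}
Histograms and clouds of points are naturally regarded as probability
measures, and kernel methods can be applied to them once a positive
definite (p.d.) kernel between measures is available. Kernels which
depend on second order statistics are attractive for this purpose,
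since they can often be evaluated from a Gram matrix of the points,
whatever the nature of these points.

Kondor and Jebara~\cite{KJ03} followed this approach by comparing
Gaussian densities fitted to each cloud. Cuturi, Fukumizu and
Vert~\cite{CFV05} proposed to merge two measures $\mu,\mu'$ and to look
at the variance matrix $\Sigma$ of $\frac{\mu+\mu'}{2}$. They showed
that the regularized inverse generalized variance
$|I+\frac1\eta\Sigma|^{-1/2}$, where $|\cdot|$ is the determinant, is a
p.d.\ kernel.

Cuturi~\cite{Cut09} then looked for further functions of $\Sigma$
which \textit{(i)}~yield p.d.\ kernels, \textit{(ii)}~depend only on
the eigenvalues of $\Sigma$, and \textit{(iii)}~are unchanged when null
eigenvalues are appended. He obtained \textit{(i)} and \textit{(ii)}
for Laplace transforms of nonnegative spectral
functions~\cite[Proposition 3]{Cut09}. His main
result~\cite[Proposition 7]{Cut09} is that all three properties hold
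for the series $\psi_M=\sum_{k\geq0}(-1)^kc_k$, where
\begin{equation}\label{eq:rec}
c_0=1,\qquad c_k=\frac1k\sum_{r=0}^{k-1}d_{k-r}\,c_r,\qquad
d_k=\frac12\tr(\Sigma^k)\qquad(k\geq1),
\end{equation}
provided that the eigenvalues of $\Sigma$ are less than $1$.

His proof has two parts. The first expands the variance of a sum of
measures to show that $y^\top\Sigma y$ is a negative definite kernel,
and applies Schoenberg's theorem~\cite[Theorem 3.2.2]{BCR84} to
conclude that $e^{-y^\top\Sigma y}$ is p.d. The second integrates this
function over spheres, using series expansions for the law of a
Gaussian quadratic form~\cite{MP92} and a vanishing regularization,
and takes a Laplace transform in the squared radius.

The second part can be shortened with known tools.
Equation~\eqref{eq:rec} is Ruben's recursion~\cite{Rub62}, whose
generating function is classical (see~\cite{HKW09}) and gives
$\psi_M=|I+\Sigma|^{-1/2}$. The shortest proof that we can assemble
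from the literature is thus to combine this identity with the theorem
of~\cite{CFV05}. This leaves the first part in place, since that
theorem also rests on negative definiteness and Schoenberg's theorem,
and through it on the Schur product theorem. So do more recent general
results on determinant kernels, such as~\cite[Theorem 2.4]{MO21}.

Our contribution is to remove the first part altogether. We add one
scalar variable to the Gaussian integral for $|I+\Sigma|^{-1/2}$, after
which the integrand is the product of a function of $\mu$ and the same
function of $\mu'$. No theorem about positive or negative definite
kernels is needed. The ingredients of this step have precedents.
Integrating out the location of a Gaussian is routine in Bayesian
statistics, and kernels on measures are built in~\cite{CV05,CFV05} by
integrating likelihoods against a prior. The quadratic form in $n+1$
variables that we use corresponds to the augmented matrix of Calvo and
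Oller~\cite{CO90}. Finally, writing $|A+B|^{-1/2}$ as the dot-product of
two Gaussian functions is the usual argument for kernels between
matrices, as found for instance in~\cite{Sra16}.

Section~\ref{sec:def} fixes the definitions, and
Section~\ref{sec:laplace} applies the idea to general Laplace
transforms. The whole proof of the main theorem is in
Section~\ref{sec:main}, which does not rely on
Section~\ref{sec:laplace}. We turn to Gram matrices in
Section~\ref{sec:gram}.

\section{Semigroup Functions on Probability Measures}\label{sec:def}
Let $\Mp$ be the set of probability measures on $\RR^n$ with finite
second moments. We write $\mu[\cdot]$ for integration in the variable
$x$ against $\mu$, and set
$$
\bar\mu=\mu[x],\qquad \Sigma(\mu)=\mu[(x-\bar\mu)(x-\bar\mu)^\top].
$$
The matrix $\Sigma(\mu)$ lies in the cone $\PSD$ of symmetric positive
semidefinite matrices, on which we use the dot-product
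$\langle A,B\rangle=\tr(AB)$. The spectral radius of a matrix $A$ is
denoted by $\rho(A)$.

\begin{definition}\label{def:pd}
A real function $\psi$ on a set $U\subset\Mp$ is p.d.\ if
$$
\sum_{i,j=1}^m b_ib_j\,\psi\Big(\frac{\mu_i+\mu_j}{2}\Big)\geq0
$$
for all $m\geq1$, all $b_1,\ldots,b_m\in\RR$ and all
$\mu_1,\ldots,\mu_m\in U$ whose pairwise midpoints lie in $U$. It is
semigroup spectral positive definite (s.s.p.d.) if, in addition,
$\psi(\mu)$ depends only on the eigenvalues of $\Sigma(\mu)$.
\end{definition}

This is the notion of~\cite[Definition 1]{Cut09}, which is phrased with
measures $s_i$ such that $s_i+s_j\in U$ for all $i\leq j$: one passes
from one to the other by setting $\mu_i=2s_i$. Any restriction of a
p.d.\ function is p.d.

\section{Laplace Transforms as Integrals over a Free Center}\label{sec:laplace}
The mean squared distance to a point $t$ is the sum of the variance and
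the squared distance from $t$ to the mean. After exponentiation, the
second term can be integrated out, as the next lemma shows.

\begin{lemma}\label{lem:center}
For $\mu\in\Mp$, $S\in\PSD$ and $t\in\RR^n$, let
$h_\mu(S,t)=\exp(-\frac12\mu[\|S^{1/2}x-t\|^2])$. Then for
$\mu,\mu'\in\Mp$ and $\nu=\frac{\mu+\mu'}{2}$,
$$
e^{-\langle\Sigma(\nu),S\rangle}
=\pi^{-n/2}\int_{\RR^n}h_\mu(S,t)\,h_{\mu'}(S,t)\,dt .
$$
\end{lemma}
\textit{Proof.} The integrand is the exponential of
$$
-\nu\big[\|S^{1/2}x-t\|^2\big]
=-\langle\Sigma(\nu),S\rangle-\|t-S^{1/2}\bar\nu\|^2,
$$
and $\int_{\RR^n}e^{-\|t-v\|^2}dt=\pi^{n/2}$ for every $v\in\RR^n$.~\BlackBox

\begin{proposition}\label{prop:laplace}
Let $\omega$ be a positive Borel measure on $\PSD$, and let
$\Lcal\omega(Z)=\int e^{-\langle Z,S\rangle}d\omega(S)$. Then
$\mu\mapsto\Lcal\omega(\Sigma(\mu))$ is p.d.\ on the set where it is
finite. It is s.s.p.d.\ if $\omega$ is invariant under
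$S\mapsto HSH^\top$ for all orthogonal $H$.
\end{proposition}
\textit{Proof.} By Lemma~\ref{lem:center}, the sum in
Definition~\ref{def:pd} equals
$$
\pi^{-n/2}\int_{\PSD}\int_{\RR^n}
\Big(\sum_i b_i\,h_{\mu_i}(S,t)\Big)^2dt\,d\omega(S)\geq0 .
$$
If $\omega$ is invariant, a change of variables gives
$\Lcal\omega(HZH^\top)=\Lcal\omega(Z)$.~\BlackBox

\medskip
Taking $d\omega=f(S)dS$ with $f$ nonnegative and spectral
gives~\cite[Proposition 3]{Cut09}. The rank one integrals of that paper
are obtained when $\omega$ is the image of a measure $g(y^\top y)dy$
under $y\mapsto yy^\top$.

\section{A Scalar Center and the Function $\psi_M$}\label{sec:main}
For the main theorem it suffices to center the projections
$y^\top x$, so that $t$ is now a real number.

\subsection{The determinant as a dot-product}
For $\mu\in\Mp$ and $(y,t)\in\RR^n\times\RR$, define
$$
q_\mu(y,t)=\|y\|^2+\mu\big[(y^\top x-t)^2\big],\qquad
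\Phi_\mu=e^{-\frac\pi2q_\mu}.
$$

\begin{lemma}\label{lem:dot}
For all $\mu,\mu'\in\Mp$,
\begin{equation}\label{eq:dot}
\Big|I_n+\Sigma\Big(\frac{\mu+\mu'}{2}\Big)\Big|^{-1/2}
=\int_{\RR^{n+1}}\Phi_\mu\,\Phi_{\mu'} .
\end{equation}
\end{lemma}
\textit{Proof.} Let $\nu=\frac{\mu+\mu'}{2}$. Since $q_\mu$ is affine
in $\mu$, we have $\Phi_\mu\Phi_{\mu'}=e^{-\pi q_\nu}$, where
$$
q_\nu(y,t)=y^\top\big(I_n+\Sigma(\nu)\big)y+(t-y^\top\bar\nu)^2 .
$$
Now use $\int_\RR e^{-\pi au^2}du=a^{-1/2}$, first in $t$, which gives
a factor $1$, and then along an orthonormal eigenbasis of
$\Sigma(\nu)$, which gives a factor $(1+\lambda)^{-1/2}$ for each
eigenvalue $\lambda$.~\BlackBox

\subsection{The determinant as a series}
The following identity is classical~\cite{Rub62,HKW09}. We include its
proof to keep the argument self-contained.

\begin{lemma}\label{lem:series}
Let $\Sigma\in\PSD$ and let $c_k$ be given by
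Equation~\eqref{eq:rec}. For every real $z$ with $|z|\rho(\Sigma)<1$ we
have $\sum_{k\geq0}c_kz^k=|I_n-z\Sigma|^{-1/2}$, and the series
converges absolutely.
\end{lemma}
\textit{Proof.} Let $\lambda_1,\ldots,\lambda_n$ be the eigenvalues of
$\Sigma$. The function
$$
C(z)=\prod_{j=1}^n(1-\lambda_jz)^{-1/2}
=\exp\Big(\sum_{k\geq1}\frac{d_k}{k}z^k\Big)
$$
is holomorphic for $|z|\rho(\Sigma)<1$, with $C(0)=1$ and
$zC'(z)=C(z)\sum_{k\geq1}d_kz^k$. Comparing powers of $z$ shows that its
Taylor coefficients satisfy Equation~\eqref{eq:rec}, so they are the
$c_k$.~\BlackBox

\begin{theorem}[{\cite[Proposition 7]{Cut09}}]\label{thm:main}
The series $\psi_M(\mu)=\sum_{k\geq0}(-1)^kc_k$, formed with
$\Sigma=\Sigma(\mu)$, converges on the set of measures $\mu\in\Mp$ such
that $\rho(\Sigma(\mu))<1$. It defines there an s.s.p.d.\ function,
which is unchanged when null eigenvalues are appended to the spectrum
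of $\Sigma(\mu)$.
\end{theorem}
\textit{Proof.} By Lemma~\ref{lem:series} with $z=-1$, the series
converges to
$$
|I_n+\Sigma(\mu)|^{-1/2}=\prod_j(1+\lambda_j)^{-1/2},
$$
which depends only on the nonzero eigenvalues of $\Sigma(\mu)$. By
Lemma~\ref{lem:dot},
$$
\sum_{i,j}b_ib_j\,\psi_M\Big(\frac{\mu_i+\mu_j}{2}\Big)
=\int_{\RR^{n+1}}\Big(\sum_ib_i\Phi_{\mu_i}\Big)^2\geq0 .\quad\BlackBox
$$

Singular variance matrices require no separate treatment. The bound on
the spectrum serves only to sum the series, and Equation~\eqref{eq:dot}
extends $\psi_M$ to an s.s.p.d.\ function on all of $\Mp$.

We close this section with an interpretation of the extra variable. As
pointed out in~\cite{Cut09}, the functions
$\mu\mapsto e^{-\langle\Sigma(\mu),S\rangle}$ are not semicharacters,
that is, they do not turn sums of measures into products. This is why
their positive definiteness called for a separate argument. The
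functions $\mu\mapsto e^{-\pi\mu[(y^\top x-t)^2]}$ are semicharacters,
and Lemma~\ref{lem:dot} says that $\psi_M$ is their integral against
$e^{-\pi\|y\|^2}dy\,dt$.

\section{Gram Matrix Formulas for Atomic Measures}\label{sec:gram}
Let now $\Xcal$ be any set, endowed with a p.d.\ kernel $\kappa$. We
derive the form of the theorem that is used in applications, and add an
estimate for the series.

\subsection{Kernels Between Clouds of Points}
A cloud $\gamma=(x_i,a_i)_{i=1}^d$ is a finite list of points of
$\Xcal$, repetitions allowed, with nonnegative weights of sum $1$. Its
centered Gram matrix is
$$
\tilde\Kcal_\gamma=(I_d-J\Delta)\,[\kappa(x_i,x_j)]_{i,j\leq d}\,
(I_d-\Delta J)\,\Delta,
$$
where $\Delta=\diag(a_i)$ and all entries of the $d\times d$ matrix $J$
equal $1$. The mixture $\gamma''$ of two clouds $\gamma,\gamma'$ is
obtained by concatenating the lists and halving the weights. For
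$\delta>0$, the kernel $k_M(\gamma,\gamma')$ of~\cite{Cut09} is the
series $\sum_k(-1)^kc_k$, with $\delta\tilde\Kcal_{\gamma''}$ in place
of $\Sigma$ in Equation~\eqref{eq:rec}. The passage from variance
matrices to Gram matrices below follows~\cite{CFV05}.

\begin{corollary}\label{cor:gram}
For every $\delta>0$, the kernel
$(\gamma,\gamma')\mapsto|I+\delta\tilde\Kcal_{\gamma''}|^{-1/2}$ is
p.d.\ on the set of all clouds. It equals $k_M(\gamma,\gamma')$
whenever $\delta\rho(\tilde\Kcal_{\gamma''})<1$.
\end{corollary}
\textit{Proof.} Finitely many clouds involve finitely many points. By
factoring the Gram matrix of these points, we find vectors
$\phi(x)\in\RR^n$, for some $n$, such that
$\delta\kappa(x,x')=\phi(x)^\top\phi(x')$. For a cloud $\gamma$ on these
points, let $\mu_\gamma\in\Mp$ be its image under $\phi$, and let
$$
W=[\phi(x_1),\ldots,\phi(x_d)]\,(I_d-\Delta J).
$$
The columns of $W$ are the vectors $\phi(x_i)-\bar\mu_\gamma$. Hence
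$\Sigma(\mu_\gamma)=(W\Delta)W^\top$, while
$\delta\tilde\Kcal_\gamma=W^\top(W\Delta)$, so these two matrices have
the same nonzero eigenvalues with the same multiplicities. Since
$\mu_{\gamma''}=\frac12(\mu_\gamma+\mu_{\gamma'})$, the two claims follow
from Lemmas~\ref{lem:dot} and~\ref{lem:series}.~\BlackBox

\medskip
In particular, $k_M$ coincides with the kernel
$k_0=|I+\frac1\eta\tilde\Kcal_{\gamma''}|^{-1/2}$ for $\eta=1/\delta$. Up
to the truncation of the series, the experiments of~\cite{Cut09} on
$k_0$ and $k_M$ therefore compare one kernel at the two values
$\eta=0.01$ and $\eta=1$.

\subsection{Truncation of the Series}
The convergence of the partial sums of $k_M$ is left for later study
in~\cite{Cut09}, where the admissible range given for $\delta$ depends
on the sizes and weights of the clouds. The following range does not.

\begin{proposition}
Suppose that $\kappa(x,x)\leq1$ on $\Xcal$ and that $0<\delta\leq1$.
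Then for any two clouds we have
$\tau=\delta\tr\tilde\Kcal_{\gamma''}\leq1$, and for all $N\geq0$ the
partial sum $\sum_{k=0}^N(-1)^kc_k$ differs from
$|I+\delta\tilde\Kcal_{\gamma''}|^{-1/2}$ by at most
$\tau^{N+1}/\sqrt{2N+3}$.
\end{proposition}
\textit{Proof.} With the notation of the previous proof,
$\tau=\tr\Sigma(\mu_{\gamma''})\leq\mu_{\gamma''}[\|x\|^2]\leq1$. All
eigenvalues of $\Sigma(\mu_{\gamma''})$ lie in $[0,\tau]$, so that
$c_k\geq0$, $d_1=\tau/2$ and $d_{k+1}\leq\tau d_k$. Thus
$$
(k+1)c_{k+1}=d_1c_k+\sum_{r=0}^{k-1}d_{k+1-r}\,c_r
\leq\tau\Big(k+\frac12\Big)c_k .
$$
The sequence $c_k$ is therefore nonincreasing, and since
$(\frac{2j-1}{2j})^2\leq\frac{2j-1}{2j+1}$,
$$
c_k\leq\tau^k\prod_{j=1}^k\frac{2j-1}{2j}\leq\frac{\tau^k}{\sqrt{2k+1}} .
$$
For $-1<z<0$ the series of Lemma~\ref{lem:series} is alternating, so
$\sum_{k\leq N}c_kz^k$ differs from
$|I-z\delta\tilde\Kcal_{\gamma''}|^{-1/2}$ by at most $c_{N+1}$. Let
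$z\to-1$.~\BlackBox

\begin{thebibliography}{HKW09}

\bibitem[BCR84]{BCR84}
C.~Berg, J.~P.~R. Christensen and P.~Ressel.
\emph{Harmonic Analysis on Semigroups}. Springer, 1984.

\bibitem[CFV05]{CFV05}
M.~Cuturi, K.~Fukumizu and J.-P. Vert.
Semigroup kernels on measures.
\emph{Journal of Machine Learning Research}, 6:1169--1198, 2005.

\bibitem[CO90]{CO90}
M.~Calvo and J.~M. Oller.
A distance between multivariate normal distributions based in an
embedding into the Siegel group.
\emph{Journal of Multivariate Analysis}, 35:223--242, 1990.

\bibitem[Cut09]{Cut09}
M.~Cuturi.
Kernels for measures defined on the Gram matrix of their support.
arXiv:0909.0991, 2009.

\bibitem[CV05]{CV05}
M.~Cuturi and J.-P. Vert.
Semigroup kernels on finite sets.
In \emph{Advances in Neural Information Processing Systems 17}, pages
329--336, 2005.

\bibitem[HKW09]{HKW09}
G.~Hillier, R.~Kan and X.~Wang.
Computationally efficient recursions for top-order invariant
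polynomials with applications.
\emph{Econometric Theory}, 25:211--242, 2009.

\bibitem[KJ03]{KJ03}
R.~Kondor and T.~Jebara.
A kernel between sets of vectors.
In \emph{Proceedings of the International Conference on Machine
Learning}, 2003.

\bibitem[MO21]{MO21}
V.~A. Menegatto and C.~P. Oliveira.
Matrix valued positive definite kernels related to the generalized
Aitken's integral for Gaussians. arXiv:2106.14064, 2021.

\bibitem[MP92]{MP92}
A.~M. Mathai and S.~B. Provost.
\emph{Quadratic Forms in Random Variables}. Marcel Dekker, 1992.

\bibitem[Rub62]{Rub62}
H.~Ruben.
Probability content of regions under spherical normal distributions,
IV. \emph{Annals of Mathematical Statistics}, 33:542--570, 1962.

\bibitem[Sra16]{Sra16}
S.~Sra.
Positive definite matrices and the S-divergence.
\emph{Proceedings of the American Mathematical Society},
144:2787--2797, 2016.

\end{thebibliography}
\end{document}
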